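# Learning from Dependent Data without Knowing the Dependence: The Exact Price of Adaptation for Random Feature Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel ridge regression (KRR) with random features (RFs) is a standard tool for long time series. Its guarantees for polynomially τ-mixing data use a regularization parameter computed from the smoothness of the target and the mixing exponent γ. In practice neither is known, and the parameter is cross-validated. This paper determines what can be achieved without that knowledge.

We characterize all collections of rates that a single estimator can attain across smoothness, capacity and mixing classes. The minimax exponents are simultaneously attainable for all $\gamma\ge\gamma_0$ if and only if $\gamma_0\ge 3/4$. Below this threshold, every estimator loses a power of the sample size on some class. Cross-validation fails much earlier: for the Gaussian kernel it loses a power of the sample size however large γ is, whatever gaps separate the folds.

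We also introduce *drawdown validation*, which accepts a less regularized fit only when its cumulative validation gain dominates the largest drawdown of that gain. KRR with RFs tuned in this way realizes every attainable collection of rates. It satisfies an oracle inequality for every bounded stationary process, and takes no block length or mixing coefficient as input.

## 1. Introduction

Kernel ridge regression is among the best understood methods of nonparametric learning, and random features (Rahimi & Recht, 2007) make it affordable on large data sets. For independent data, KRR is minimax optimal (Caponnetto & De Vito, 2007) and remains so with RFs (Rudi & Rosasco, 2017). Moreover, a hold-out sample finds the regularization parameter at no cost in rate (Caponnetto & Yao, 2010). This last fact turns the first two into statements about a usable algorithm.

Wang et al. (2024) extended the theory of KRR with RFs (KRR-RF) to τ-mixing time series. Let $r$ measure the smoothness of the target and α the capacity of the kernel. When the mixing coefficients decay like $k^{-\gamma}$, they obtain the squared error

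$$n^{-\frac{2r}{2r+\alpha+(2r+1)/(2\gamma)}}. \tag{1}$$

Their regularization parameter is a function of $r$, α and γ, whereas in their experiments it is cross-validated. The difference matters. Slow mixing calls for more regularization and a rough target calls for less, yet on a single trajectory a long-lived fluctuation looks like a feature of the target.

This paper answers the resulting question: *which rates can be achieved when neither the smoothness nor the strength of dependence is known, and does cross-validation achieve them?*

### 1.1. Contributions

Our main result (Theorem 4.1) is a necessary and sufficient condition for one estimator to attain a prescribed exponent on each class in an arbitrary family. Apart from the minimax bound for each class, there is exactly one obstruction. It couples the smoothness of one class with the mixing exponent of another. This gives the sharp threshold for full adaptation (Corollary 4.2) and the exact price of remaining optimal on independent data (Corollary 4.3).

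The sufficiency part is constructive. Drawdown validation selects one KRR-RF fit from a dyadic path, with no more features than the independent theory requires (Theorem 4.5). For every bounded stationary process, it competes with the best bias–noise trade-off on the observed trajectory, up to logarithms and the average of the mixing coefficients (Theorem 4.4).

Finally, we find the exact exponent of hold-out validation for $\gamma\ge1/2$, and show that $K$-fold and gapped variants obey the same ceiling (Theorem 4.6). As dependence grows, cross-validation therefore fails first, and adaptation itself fails later.

### 1.2. Related Works

**Kernel methods with dependent data.** Blanchard & Zadorozhnyi (2019) proved (1) for spectral algorithms. Sun et al. (2022) treated Nyström subsampling, and Wang et al. (2024) treated RFs. Under polynomial mixing, these analyses prescribe the tuning from the exponents. Ziemann et al. (2024) remove sample-size deflation for a fixed hypothesis class under β-mixing. Bresler et al. (2020) prove lower bounds for least squares in terms of the mixing time.

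**Adaptation.** Wang et al. (2026) give a data-driven rule for KRR-RF that attains the classical oracle rate. For mixing data, Baraud et al. (2001), Lerasle (2011) and Asin & Johannes (2016) obtain adaptive estimators when mixing is fast enough to preserve the independent-data rate. Efromovich (1999) and Caron Parte et al. (2026) treat long-memory errors. It is classical that correlated errors mislead cross-validation and can be confounded with the trend (Altman, 1990; Hart, 1991; Opsomer et al., 2001). Gaps between folds are the usual remedy (Burman et al., 1994). We know of no earlier characterization of the rates that are attainable when the mixing exponent is unknown and itself changes the minimax rate.

**Tools.** Our rule combines Lepski's (1990) method with a significance test, in the spirit of the one-standard-error rule (Breiman et al., 1984) and of self-normalization (Shao, 2010). The test rests on a discrete version of the fact that the maximum of Brownian motion before a given drawdown is exponentially distributed (Taylor, 1975; Lehoczky, 1977). We also use martingale approximation (Gordin, 1969; McLeish, 1975).

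## 2. Preliminaries

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be a stationary process, with $X_i$ in the unit ball of $\mathbb R^d$ and $|Y_i|\le1$. The target is $f_\rho(x)=E[Y_i\mid X_i=x]$. Errors are measured in the norm $\|\cdot\|_\rho$ of $L^2(\rho_X)$, where $\rho_X$ is the law of $X_i$. We observe $Z_1,\dots,Z_n$ and write $n=2m$, dropping one observation if necessary.

### 2.1. Kernel Ridge Regression with Random Features

Let $K(x,x')=E_\omega[\psi(x,\omega)\psi(x',\omega)]$, where $|\psi|\le\kappa$ and $\kappa\ge1$. Draw $\omega_1,\dots,\omega_M$ independently of each other and of the data, and put

$$\phi_M(x)=M^{-1/2}\big(\psi(x,\omega_1),\dots,\psi(x,\omega_M)\big)^\top .$$

We identify a function $g=\beta^\top\phi_M$ with its coefficient vector and write $\|g\|_H=\|\beta\|_2$. The value $M=\infty$ denotes exact KRR, with $\phi_\infty(x)=K(x,\cdot)$ and $K(x,x)\le\kappa^2$.

Fix a constant Λ, and let $\mathcal E$ be the event that $\phi_M$ is Λ-Lipschitz. In fixed dimension, Assumption 4.1 of Wang et al. (2024) gives $P(\mathcal E)\to1$ as $M\to\infty$ for a suitable Λ.

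For the Gaussian kernel $K(x,x')=e^{-\|x-x'\|^2}$, take $\psi=\sqrt2\cos(w^\top x+u)$ with $w\sim N(0,2I_d)$ and $u$ uniform on $[0,2\pi]$. The standard bound on the norm of a Gaussian matrix gives $P(\mathcal E)\ge1-e^{-M/2}$ with $\Lambda=6$, whenever $M\ge d$.

Let $\mathcal G=\{2^{-j}:j\ge0,\ 2^{-j}\ge1/n\}$. For $\lambda\in\mathcal G$, the candidate fit is

$$\widehat f_\lambda=\operatorname*{argmin}_{\|g\|_H\le2\kappa}\Big\{\frac1m\sum_{i=1}^m(Y_i-g(X_i))^2+\lambda\|g\|_H^2\Big\}. \tag{2}$$

An active norm constraint only increases the ridge parameter, so each candidate is an ordinary KRR-RF fit.

### 2.2. Capacity and Regularity

Let $L$ be the integral operator of $K$ on $L^2(\rho_X)$, and let $\mathcal N(\lambda)=\operatorname{Tr}\big(L(L+\lambda)^{-1}\big)$. Fix $c_0\ge2$.

**Assumption 2.1** (Capacity). For some $\alpha\in[0,1]$, we have $\mathcal N(\lambda)\le c_0\lambda^{-\alpha}$ for all $\lambda\in(0,1]$.

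**Assumption 2.2** (Regularity). For some $r\in[1/2,1]$, we have $f_\rho=L^rg_\rho$ with $\|g_\rho\|_\rho\le1$.

## 3. Learning with Unknown Dependence

### 3.1. Classes and Attainable Profiles

We use the uniform version of the τ-coefficient of Dedecker & Prieur (2005), as do Wang et al. (2024).

**Definition 3.1.** With $\mathcal F_i=\sigma(Z_1,\dots,Z_i)$, let

$$\tau(k)=\sup\big\{\|E[F(Z_{i+k})\mid\mathcal F_i]-EF(Z_{i+k})\|_\infty:\ i\ge1,\ F\text{ is 1-Lipschitz}\big\}.$$

Fix $c_1>0$. For $\theta=(r,\alpha,\gamma)$ with $\gamma\in(0,\infty]$, let $\mathcal P_\theta$ be the class of processes satisfying Assumptions 2.1 and 2.2 and $\tau(k)\le c_1k^{-\gamma}$. The value $\gamma=\infty$ means i.i.d. data.

**Definition 3.2.** Let Θ be any set of parameters. A profile $a:\Theta\to[0,\infty)$ is *attainable* if there is a single sequence of estimators $\widehat f_n$ such that, for every $\theta\in\Theta$ and every $a'<a(\theta)$,

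$$\sup_{P\in\mathcal P_\theta}P\big(\|\widehat f_n-f_\rho\|_\rho^2>n^{-a'}\big)\longrightarrow0 .$$

### 3.2. Drawdown Validation

Put $\ell=20\lceil2\log_2n\rceil$ and $\|h\|_V^2=m^{-1}\sum_{i=m+1}^nh(X_i)^2$. The *maximal drawdown* of a sequence $G_0,\dots,G_m$ is

$$\mathrm{DD}(G)=\max_{s\le t}(G_s-G_t).$$

For $\lambda'<\lambda$ in $\mathcal G$, the cumulative gain of $\lambda'$ over λ on the second half of the sample is

$$G_t=\frac1m\sum_{i=m+1}^{m+t}\Big\{(Y_i-\widehat f_\lambda(X_i))^2-(Y_i-\widehat f_{\lambda'}(X_i))^2+\lambda'\big(\|\widehat f_\lambda\|_H^2-\|\widehat f_{\lambda'}\|_H^2\big)\Big\}. \tag{3}$$

Since no rule is best on all classes, the procedure takes a *policy*: a nondecreasing function $\underline r:[0,\infty)\to[1/2,1]$. Its value at $s$ is the smoothness presumed when aiming at squared error $n^{-s}$. For an accuracy level $\varepsilon\in\mathcal G$, written as $\varepsilon=\ell^3n^{-s}$, define the floor

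$$\underline\lambda(\varepsilon)=\varepsilon^{1/(2\underline r(s))}.$$

The ratio $\varepsilon/\underline\lambda(\varepsilon)$ is nondecreasing in ε. The *default policy* is $\underline r\equiv1/2$, for which $\underline\lambda(\varepsilon)=\varepsilon$.

1. Say that $\lambda'$ *defeats* λ at level ε if $\underline\lambda(\varepsilon)\le\lambda'<\lambda$ and
$$G_m>\ell\,\mathrm{DD}(G)+\ell^3\varepsilon. \tag{4}$$
Let $g_\varepsilon$ be the candidate with the largest λ that is undefeated at level ε.
2. Start at $\varepsilon=1$. Replace ε by $\varepsilon/2$ as long as $\varepsilon/2\in\mathcal G$ and
$$\|g_{\varepsilon/2}-g_\varepsilon\|_V^2+\underline\lambda(\varepsilon)\|g_{\varepsilon/2}-g_\varepsilon\|_H^2\le\ell^5\varepsilon. \tag{5}$$
Output the final $g_\varepsilon$, denoted by $\widehat f$.

A real improvement makes $G_t$ rise steadily. A fluctuation is unlikely to rise far without a comparable setback, unless it persists over a large part of the sample. The floor decides which persistent patterns are trusted.

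## 4. Theoretical Analysis

Two exponents govern the problem:

$$b(r,\gamma)=\frac{4r\gamma}{2r+1},\qquad a^*(r,\alpha,\gamma)=\min\Big\{\frac{2r}{2r+\alpha+(1-\alpha)/(2\gamma)},\ b(r,\gamma)\Big\}. \tag{6}$$

The first term is the smaller one when $\gamma>1/2$, and the second when $\gamma<1/2$. Constants may depend on $\kappa,\Lambda,c_0,c_1$ and θ, but not otherwise on $d$.

### 4.1. Main Results

In Sections 4.1 and 4.3, the kernel is Gaussian and $\mathcal P_\theta$ contains processes of every dimension $d$. There we take $M\ge\max(\ell^2n,d)$, so that one choice of $M$ serves all classes. Theorem 4.5 gives the smaller count needed on each class.

**Theorem 4.1.** *A profile $a$ on Θ is attainable if and only if both of the following hold.*

1. *$a(\theta)\le a^*(\theta)$ for every $\theta\in\Theta$.*
2. *$\min\{a(\theta),a(\theta')\}\le b(r,\gamma')$ for all $\theta=(r,\alpha,\gamma)$ and $\theta'=(r',\alpha',\gamma')$ in Θ.*

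*Every attainable profile is attained by KRR-RF with drawdown validation under a suitable policy.*

*The same statements hold in any fixed dimension $d\ge1$ if Assumption 2.1 is dropped and α is set to zero in (6).*

For a single class, the theorem identifies $a^*$ as the minimax exponent, which is the benchmark for adaptation. Condition 2 is the cost of not knowing the class. A pattern of squared size $n^{-b(r,\gamma')}$ can be part of an $r$-smooth target. It can also be a fluctuation of a $\gamma'$-mixing process that lasts for the whole sample. An estimator must either keep it or discard it.

The theorem says that no other obstruction exists, however many classes are involved. In particular, any estimator is matched on all classes at once by some drawdown policy.

If $r$ is the same throughout Θ, or γ is, condition 2 follows from condition 1. A price arises only when both are unknown.

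**Corollary 4.2.** *Let $\Theta=[1/2,1]\times[\alpha_0,1]\times[\gamma_0,\infty]$. The minimax profile $a^*$ is attainable if and only if*

$$\gamma_0\ge\min\Big\{\frac{3+\alpha_0}{4+2\alpha_0},\ \frac1{1+\alpha_0}\Big\}.$$

*The threshold equals $3/4$ when $\alpha_0=0$, and also in every fixed dimension.*

Most users would not give up optimality on independent data to insure against dependence. Under that constraint there is a single best profile.

**Corollary 4.3.** *Among estimators that attain $a^*$ on every i.i.d. class, the best possible exponent on $\mathcal P_\theta$ is*

$$\min\{a^*(\theta),\gamma\}.$$

*The default policy attains it for all θ simultaneously.*

For $\gamma\le1/2$ this exponent is γ for every $r$. An estimator that is optimal for independent data then gains nothing from smoothness.

### 4.2. Guarantees for Drawdown Validation

The results of this subsection hold for any kernel as in Section 2.1. Let $f_\lambda$ minimize $\|g-f_\rho\|_\rho^2+\lambda\|g\|_H^2$ over the RF space, and put

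$$\mathcal B(\lambda)=\|f_\lambda-f_\rho\|_\rho^2,\qquad\|h\|_\lambda^2=\|h\|_\rho^2+\lambda\|h\|_H^2 .$$

For an interval $I\subset\{1,\dots,n\}$, let $\nu_I(F)=m^{-1}\sum_{i\in I}\{F(Z_i)-EF(Z_i)\}$. The *realized noise level* $\zeta(\lambda)$ is the smallest number such that

$$|\nu_I(hy)|\le\zeta(\lambda)\|h\|_\lambda,\qquad|\nu_I(hg)|\le\zeta(\lambda)\|h\|_\lambda\|g\|_H \tag{7}$$

for all intervals $I$ and all $g,h$ in the RF space. Finally, let

$$\bar\tau=\frac1m\Big(1+\sum_{k=1}^m\tau(k)\Big).$$

**Theorem 4.4** (Oracle inequality). *Let $n$ be sufficiently large, and fix features in $\mathcal E$. For every stationary process as in Section 2, with probability at least $1-1/n$, the default policy satisfies*

$$\|\widehat f-f_\rho\|_\rho^2\le C\ell^6\Big[\min_{\lambda\in\mathcal G:\ \|f_\lambda\|_H\le2\kappa}\big\{\mathcal B(\lambda)+\zeta(\lambda)^2\big\}+\bar\tau\Big].$$

*The constant and the required size of $n$ depend only on κ and Λ.*

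No capacity, regularity or decay condition is assumed. When the mixing coefficients are summable, $\bar\tau=O(1/n)$.

**Theorem 4.5** (Rates and number of features). *Let $\theta=(r,\alpha,\gamma)$ and $0\le a\le a^*(\theta)$. Suppose that the policy satisfies*

$$\underline r(s)\le r\quad\text{and}\quad s\le b(\underline r(s),\gamma)\qquad\text{for all }s\in[0,a], \tag{8}$$

*and that $M\ge\ell^2n^{a(1+\alpha(2r-1))/(2r)}$. Then, for sufficiently large $n$ and every process in $\mathcal P_\theta$,*

$$\|\widehat f-f_\rho\|_\rho^2\le C\ell^9n^{-a}$$

*with probability at least $1-C/\ell-P(\mathcal E^c)$.*

For the default policy, (8) reads $a\le\gamma$. Since $a\le2r/(2r+\alpha)$, the required $M$ never exceeds that of Rudi & Rosasco (2017), up to logarithms.

### 4.3. The Limits of Cross-Validation

A *cross-validation scheme* uses a fixed number of splits into training and validation sets. The splits are chosen independently of the data, and each set contains at least a fixed fraction of the sample. The scheme selects the $\lambda\in\mathcal G$ with the smallest average validation loss. It returns the corresponding fit on a training set or on the full sample, with or without the norm constraint in (2).

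This covers hold-out, blocked or shuffled $K$-fold validation, and forward chaining with a fixed number of folds, all with arbitrary gaps.

**Theorem 4.6.** *No cross-validation scheme attains an exponent above $2\gamma/(2\gamma+1)$ on $\mathcal P_\theta$. For $\gamma\ge1/2$, selecting among the candidates (2) by their loss on the second half of the sample attains exactly the exponent*

$$\min\Big\{a^*(\theta),\ \frac{2\gamma}{2\gamma+1}\Big\}.$$

On the parameter set of Corollary 4.2, hold-out is therefore fully adaptive if and only if $\gamma_0\ge(1+\alpha_0)/(2\alpha_0)$. For $\alpha_0=0$, no finite $\gamma_0$ suffices. The process in the lower bound is one-dimensional and has i.i.d. covariates.

## 5. Examples

**Example 5.1** (Gaussian kernel in fixed dimension). For $r=1$, the exponents of the squared error are as follows.

| Method | $\gamma=1/2$ | $\gamma=3/4$ | $\gamma=1$ | $\gamma=2$ |
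|---|---|---|---|---|
| Bound (1), parameters known | 2/5 | 1/2 | 4/7 | 8/11 |
| Hold-out | 1/2 | 3/5 | 2/3 | 4/5 |
| Drawdown validation, default policy | 1/2 | 3/4 | 4/5 | 8/9 |
| Minimax, parameters known | 2/3 | 3/4 | 4/5 | 8/9 |

**Example 5.2** (Uniform covariates). The failure of adaptation does not require an irregular design. Let the $X_i$ be i.i.d. uniform on $[0,1]$, and let

$$K(x,x')=\sum_{j\ge1}j^{-7/2}\cos(2\pi j(x-x')).$$

Its feature map is Lipschitz, and $\alpha=2/7$. Theorem 4.5, with $M=\infty$ and $\underline r\equiv r$, gives the exponent $7/9$ for $(r,\gamma)=(1/2,\infty)$ and $2/3$ for $(r,\gamma)=(1,1/2)$. Yet no estimator exceeds $7/11$ on both classes (Appendix D.2).

## 6. Discussions and Conclusion

### 6.1. Comparison to Wang et al. (2024)

(i) Their tuning needs $r$, α and γ. The default policy needs none of them, and its exponent $\min\{a^*,\gamma\}$ is strictly larger than that in (1) for every finite $\gamma>1/4$.

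(ii) They ask whether the slowdown in (1) is technical or inherent. By (6), part of it is technical, and for $\alpha<1$ part of it is inherent. Theorem 4.1 identifies a further loss, which appears only when the parameters are unknown.

(iii) Their concentration inequality uses the mixing rate to bound fluctuations in advance. The drawdown measures fluctuations on the observed path, and mixing enters only through the remainder $\bar\tau$.

### 6.2. Conclusion and Future Work

We have determined which rates are attainable under unknown smoothness and unknown τ-dependence, and have given one family of tuning rules that attains them all.

The results concern exponents. The logarithmic thresholds are conservative, and we have not calibrated them numerically. For $\alpha>0$, the necessity of condition 1 uses growing dimension, so a particular kernel of finite smoothness in fixed dimension may admit faster rates than $a^*$. Rough targets with $r<1/2$ and leave-one-out validation are not covered.

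# Appendix

Section A collects deterministic facts and Section B the probabilistic lemmas. Section C analyzes drawdown validation. Section D proves the lower bounds, Theorem 4.1 and its corollaries. Section E treats cross-validation, and Section F states two standard operator inequalities. Throughout, $n$ is sufficiently large, and we use $|\mathcal G|\le\ell$.

## A. Operators and Basic Inequalities

Write $PF=EF(Z_1)$. Let $S\beta=\beta^\top\phi_M\in L^2(\rho_X)$, and put $C_M=S^*S$ and $L_M=SS^*$. The coefficient vector of $f_\lambda$ is $S^*(L_M+\lambda)^{-1}f_\rho$, and

$$\mathcal B(\lambda)=\|\lambda(L_M+\lambda)^{-1}f_\rho\|_\rho^2 .$$

Both $\|f_\lambda\|_H$ and $\zeta(\lambda)$ are nonincreasing in λ. The penalized risk $\mathcal R_\lambda(g)=P(y-g)^2+\lambda\|g\|_H^2$ satisfies

$$\mathcal R_\lambda(g)-\mathcal R_\lambda(f_\lambda)=\|g-f_\lambda\|_\lambda^2. \tag{9}$$

**Lemma A.1.**

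*(a) If $\lambda'\le\lambda$, then $\|f_\lambda-f_{\lambda'}\|_{\lambda'}^2\le\mathcal B(\lambda)$.*

*(b) If $\|f_\lambda\|_H\le2\kappa$, then $\|\widehat f_\lambda-f_\lambda\|_\lambda\le(1+2\kappa)\zeta(\lambda)$.*

*Proof.* (a) Let $u=(L_M+\lambda)^{-1}f_\rho$. The coefficient vector of $f_{\lambda'}-f_\lambda$ is $(\lambda-\lambda')S^*(L_M+\lambda')^{-1}u$. Its squared $\lambda'$-norm is

$$(\lambda-\lambda')^2\langle u,L_M(L_M+\lambda')^{-1}u\rangle_\rho\le\|\lambda u\|_\rho^2 .$$

(b) Let $h=\widehat f_\lambda-f_\lambda$ and $I=\{1,\dots,m\}$. Since $f_\lambda$ is feasible in (2),

$$m^{-1}\sum_{i\in I}(\widehat f_\lambda(X_i)-Y_i)h(X_i)+\lambda\langle\widehat f_\lambda,h\rangle_H\le0 .$$

Also $P[(f_\lambda-y)h]+\lambda\langle f_\lambda,h\rangle_H=0$. Subtracting gives $\|h\|_\lambda^2\le\nu_I(h(y-\widehat f_\lambda))$. Now apply (7). ∎

The 1-Lipschitz functions on a compact set form a separable family. Hence Definition 3.1 implies that the conditional law of $Z_{i+k}$ given $\mathcal F_i$ is almost surely within Wasserstein-1 distance $\tau(k)$ of the stationary law. Consequently,

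$$\|E[F(Z_{i+k})\mid\mathcal F_i]-PF\|\le\mathrm{Lip}(F)\,\tau(k) \tag{10}$$

holds also for Hilbert-valued $F$, and for $F$ that depends on $Z_1,\dots,Z_i$.

## B. Technical Lemmas

The first lemma is the basis of the method. It involves no variance parameter.

**Lemma B.1** (Drawdown inequality). *Let $\xi_1,\dots,\xi_m$ be real variables adapted to a filtration $(\mathcal A_t)_{t=0}^m$. Suppose that, for some $B>0$,*

$$\sum_{s=\max(t,1)}^m|E[\xi_s\mid\mathcal A_t]|\le B\quad\text{a.s., for }0\le t\le m .$$

*Let $U_t=\sum_{s\le t}\xi_s$. For every integer $J\ge1$, with probability at least $1-(\log_2m+2)2^{-J}$,*

$$U_m\le20J\,(\mathrm{DD}(U)+B).$$

*Proof.* The martingale $N_t=E[U_m\mid\mathcal A_t]$ satisfies $|N_t-U_t|\le B$ and $|N_t-U_{t-1}|\le B$. Its increments are therefore bounded by $2B$.

Fix $x>0$, and put $y=x+4B$ and $N_t^*=\max_{s\le t}N_s$. Let $T$ be the first time at which $N_t^*-N_t>x+2B$, or $T=m$ if there is none. Then $0\le N_t^*-N_t\le y$ for $t\le T$. For any stopping time $\sigma\le T$, optional stopping gives

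$$E[N_T^*-N_\sigma^*\mid\mathcal A_\sigma]=E[(N_T^*-N_T)-(N_\sigma^*-N_\sigma)\mid\mathcal A_\sigma]\le y .$$

When $N^*-N_0$ first reaches $3jy$, it overshoots by at most $2B\le y$. Reaching $3(j+1)y$ by time $T$ then requires a further increase of at least $2y$. By Markov's inequality, this has conditional probability at most $1/2$. Thus

$$P(N_T^*-N_0\ge3Jy)\le2^{-J}.$$

If $\mathrm{DD}(U)\le x$, then $T=m$ and $U_m\le N_m^*-N_0+2B$. So, outside an event of probability $2^{-J}$,

$$\mathrm{DD}(U)\le x\ \Longrightarrow\ U_m\le4J(x+4B).$$

Take a union bound over $x=2^iB$ with $0\le i\le\lceil\log_2m\rceil$. Since $\mathrm{DD}(U)\le mB$, one of these values satisfies $\mathrm{DD}(U)\le x\le2\,\mathrm{DD}(U)+B$. This gives the claim. ∎

**Lemma B.2.** *Fix features in $\mathcal E$. With probability at least $1-1/n$, the following holds for all $\lambda'<\lambda$ in $\mathcal G$. Put $h=\widehat f_{\lambda'}-\widehat f_\lambda$ and $\mu=\mathcal R_{\lambda'}(\widehat f_\lambda)-\mathcal R_{\lambda'}(\widehat f_{\lambda'})$, and let $G$ be as in (3). Then*

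$$G_m-\ell\,\mathrm{DD}(G)\le\mu+\ell\mu_++C\ell\bar\tau\|h\|_H, \tag{11}$$

$$\|h\|_V^2\le C\ell(\|h\|_\rho^2+\bar\tau\|h\|_H),\qquad\|h\|_\rho^2\le C\ell(\|h\|_V^2+\bar\tau\|h\|_H). \tag{12}$$

*Proof.* Condition on $\mathcal F_m$. Let $F$ be one of the functions

$$h(2y-\widehat f_\lambda-\widehat f_{\lambda'}),\qquad h^2,\qquad -h^2 .$$

All candidates have norm at most $2\kappa$, so both $\|F\|_\infty$ and $\mathrm{Lip}(F)$ are at most $C\|h\|_H$. By (10), Lemma B.1 applies to $\xi_t=(F(Z_{m+t})-PF)/m$ with $B=C\bar\tau\|h\|_H$.

Take $J=\lceil2\log_2n\rceil$ and a union bound over at most $3\ell^2$ functions. With probability at least $1-1/n$, all of them satisfy

$$U_m\le\ell\big(\mathrm{DD}(U)+C\bar\tau\|h\|_H\big).$$

For the first function, $U_t=G_t-t\mu/m$, so $\mathrm{DD}(U)\le\mathrm{DD}(G)+\mu_+$. This gives (11). For $F=h^2$ we have $\mathrm{DD}(U)\le\|h\|_\rho^2$, and for $F=-h^2$ we have $\mathrm{DD}(U)\le\|h\|_V^2$. This gives (12). ∎

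**Lemma B.3.** *Let $\xi_1,\dots,\xi_n$ be square-integrable, Hilbert-valued and adapted to $(\mathcal A_t)$, with $E[\xi_t\mid\mathcal A_0]=0$. Set $\mathcal A_s=\mathcal A_0$ for $s<0$, and*

$$v_k=\frac1n\sum_{t=1}^nE\|E[\xi_t\mid\mathcal A_{t-k}]\|^2 .$$

*Then*

$$E\max_{t\le n}\Big\|\sum_{s\le t}\xi_s\Big\|^2\le4n\log_2^2(2n)\max_{0\le k<n}(k+1)v_k .$$

*Proof.* Let $k_j=2^j-1$, and put

$$d_{t,j}=E[\xi_t\mid\mathcal A_{t-k_j}]-E[\xi_t\mid\mathcal A_{t-k_{j+1}}].$$

Then $\xi_t$ is the sum of the $d_{t,j}$ over the at most $\log_2(2n)$ indices with $k_j<n$.

For fixed $j$, the $d_{t,j}$ are martingale differences along each residue class of $t$ modulo $2^j$. Doob's inequality and Cauchy–Schwarz over these classes give

$$E\max_t\Big\|\sum_{s\le t}d_{s,j}\Big\|^2\le4\cdot2^j\sum_tE\|d_{t,j}\|^2\le4n(k_j+1)v_{k_j}.$$

Sum over $j$ using the triangle inequality in $L^2$. ∎

**Lemma B.4.** *For a process in $\mathcal P_\theta$, let $0\le a\le a^*(\theta)$ and $\lambda=n^{-a/(2r)}$. Then*

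$$P\big(\mathcal E\cap\{\zeta(\lambda)^2>\ell^4n^{-a}/2\}\big)\le C/\ell .$$

*Proof.* Let $\mathcal N_M=\operatorname{Tr}(L_M(L_M+\lambda)^{-1})$. This is concave in $L_M$, and $EL_M=L$, so $E\mathcal N_M\le\mathcal N(\lambda)$. Outside an event of probability $1/\ell$, we thus have $\mathcal N_M\le c_0\ell\lambda^{-\alpha}$. Fix such features in $\mathcal E$.

Consider the Hilbert–Schmidt valued map

$$F(x,y)=(C_M+\lambda)^{-1/2}\phi_M(x)\otimes(y,\phi_M(x)),$$

and put $\xi_t=F(Z_t)-PF$. Then $\zeta(\lambda)\le(2/m)\max_t\|\sum_{s\le t}\xi_s\|$. Moreover, $P\|F\|^2\le C\mathcal N_M$ and $\mathrm{Lip}(F)\le C\lambda^{-1/2}$. By (10),

$$v_0\le C\ell\lambda^{-\alpha},\qquad v_k\le C\ell\min\{\lambda^{-\alpha},\lambda^{-1}k^{-2\gamma}\}\quad(k\ge1).$$

If $\gamma\ge1/2$, use $\min(u,v)\le u^{1-1/(2\gamma)}v^{1/(2\gamma)}$ to get

$$(k+1)v_k\le C\ell\lambda^{-\alpha-(1-\alpha)/(2\gamma)}.$$

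If $\gamma<1/2$, then $(k+1)v_k\le C\ell\lambda^{-1}n^{1-2\gamma}$ for $k<n$.

In both cases, $a\le a^*$ makes the bound at most $C\ell n^{1-a}$. Lemma B.3 gives $E\zeta(\lambda)^2\le C\ell^3n^{-a}$ for these features, and Markov's inequality completes the proof. ∎

The next lemma follows the interpolation argument of Rudi & Rosasco (2017).

**Lemma B.5.** *Suppose that Assumptions 2.1 and 2.2 hold, $1/n\le\lambda\le1$, and $M\ge\ell^2\lambda^{-1-\alpha(2r-1)}$. With probability at least $1-2/\ell^2$,*

$$\mathcal B(\lambda)\le C\lambda^{2r}\quad\text{and}\quad\|f_\lambda\|_H\le2\kappa .$$

*Proof.* Put $A=(L+\lambda)^{-1/2}$ and $T=A(L-L_M)$. We have $E\|T\|_{HS}^2\le\kappa^2\mathcal N(\lambda)/M$. Apply Markov's inequality to this, and Lemma F.1 to $u_i=A\psi(\cdot,\omega_i)$ with $q=\kappa^2/\lambda$. With the stated probability,

$$\|T\|^2\le C\ell^2\lambda^{-\alpha}/M,\qquad\|TA\|^2\le C\ell/(\lambda M)\le1/4 .$$

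In particular, $L_M+\lambda\succeq(L+\lambda)/2$. Hence

$$\|f_\lambda\|_H^2\le\langle f_\rho,(L_M+\lambda)^{-1}f_\rho\rangle_\rho\le2\|L^{r-1/2}g_\rho\|_\rho^2\le2\kappa^2 .$$

Let $v=(L+\lambda)^{-1}f_\rho$. Then $\|\lambda v\|_\rho\le\lambda^r$, and $v=A^{2-2r}v'$ for some $v'$ with $\|v'\|_\rho\le1$. Furthermore,

$$\lambda(L_M+\lambda)^{-1}f_\rho=\lambda v+\lambda(L_M+\lambda)^{-1}(L-L_M)v .$$

By Lemma F.2, the squared norm of the last term is at most

$$2\lambda\|T\|^{2(2r-1)}\|TA\|^{2(2-2r)}\le C\lambda^{2r}\,\ell^2\lambda^{-1-\alpha(2r-1)}/M\le C\lambda^{2r}.\qquad∎$$

## C. Proofs of the Upper Bounds

### C.1. The Selection Argument

Call a level $\varepsilon\in\mathcal G$ *good* if

$$\bar\tau^2\le\varepsilon\,\underline\lambda(\varepsilon) \tag{13}$$

and there is a *witness* $\lambda\in\mathcal G$ with

$$\lambda\ge\underline\lambda(\varepsilon),\qquad\|f_\lambda\|_H\le2\kappa,\qquad\mathcal B(\lambda)+\zeta(\lambda)^2\le\ell\varepsilon. \tag{14}$$

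**Proposition C.1.** *On the event of Lemma B.2, the following holds for every $\varepsilon_0\in\mathcal G$. If all levels $\varepsilon\ge\varepsilon_0$ are good, then $\|\widehat f-f_\rho\|_\rho^2\le C\ell^6\varepsilon_0$.*

*Proof.* Let ε be good, with witness λ. By Lemma A.1(b),

$$\|\widehat f_\lambda-f_\lambda\|_\lambda^2\le C\ell\varepsilon. \tag{15}$$

**Step 1: the witness is undefeated.** Let $\underline\lambda(\varepsilon)\le\lambda'<\lambda$, and put $u=\|\widehat f_{\lambda'}-f_{\lambda'}\|_{\lambda'}$. We have no bound on $u$ and need none.

By (15) and Lemma A.1(a), $\|\widehat f_\lambda-f_{\lambda'}\|_{\lambda'}^2\le C\ell\varepsilon$. In the notation of Lemma B.2, (9) therefore gives $\mu\le C\ell\varepsilon-u^2$. By (13),

$$\bar\tau\|h\|_H\le\sqrt\varepsilon\,\|h\|_{\lambda'}\le\sqrt\varepsilon\,\big(u+C\sqrt{\ell\varepsilon}\big).$$

Substituting in (11),

$$G_m-\ell\,\mathrm{DD}(G)\le C\ell^2\varepsilon+C\ell\sqrt\varepsilon\,u-u^2\le C\ell^2\varepsilon .$$

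This is less than $\ell^3\varepsilon$, so (4) fails.

**Step 2: the selected candidate is accurate.** We claim that

$$\|g_\varepsilon-f_\lambda\|_\lambda^2\le C\ell^3\varepsilon. \tag{16}$$

By Step 1, the parameter of $g_\varepsilon$ is at least λ. If it equals λ, use (15). Otherwise it is not defeated by λ. Let $G$ be the gain of λ over it, and put

$$u=\|g_\varepsilon-f_\lambda\|_\lambda,\qquad\mu=\mathcal R_\lambda(g_\varepsilon)-\mathcal R_\lambda(\widehat f_\lambda)\ge u^2-C\ell\varepsilon .$$

If $\mu<0$, the claim follows, so assume $\mu\ge0$. By (7) and (15), every increment $G_t-G_s$ differs from $(t-s)\mu/m$ by at most

$$D=C\sqrt{\ell\varepsilon}\,\big(u+\sqrt{\ell\varepsilon}\big).$$

Hence $G_m\ge\mu-D$ and $\mathrm{DD}(G)\le D$. Since (4) fails, $\mu\le(\ell+1)D+\ell^3\varepsilon$. Thus $u^2\le C\ell^{3/2}\sqrt\varepsilon\,u+C\ell^3\varepsilon$, which proves (16).

**Step 3: the descent reaches $\varepsilon_0$.** Suppose that ε and $\varepsilon/2$ are both good, and let $h=g_{\varepsilon/2}-g_\varepsilon$. Monotonicity of $\varepsilon/\underline\lambda(\varepsilon)$ shows that both witnesses are at least $\underline\lambda(\varepsilon)/2$. Apply (16) at both levels, and Lemma A.1(a) to the two witnesses. This gives

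$$\|h\|_\rho^2+\underline\lambda(\varepsilon)\|h\|_H^2\le C\ell^3\varepsilon .$$

By (13), $\bar\tau\|h\|_H\le C\ell^{3/2}\varepsilon$. Then (12) gives $\|h\|_V^2\le C\ell^4\varepsilon$, so (5) holds.

**Step 4: further descent is harmless.** Let $h=\widehat f-g_{\varepsilon_0}$. It is a sum of at most ℓ increments that satisfy (5), at distinct levels $\varepsilon\le\varepsilon_0$. Summing them, and using monotonicity again,

$$\|h\|_V^2\le C\ell^5\varepsilon_0,\qquad\|h\|_H\le\ell^{7/2}\sqrt{\varepsilon_0/\underline\lambda(\varepsilon_0)} .$$

Since $h$ is a difference of two candidates, (12) and (13) give $\|h\|_\rho^2\le C\ell^6\varepsilon_0$. Combine this with (16) and (14) at level $\varepsilon_0$. ∎

### C.2. Proof of Theorem 4.4

The set in the minimum contains $\lambda=1$. Let $\lambda_0$ attain the minimum, and let $Q$ be the whole expression in square brackets. If $Q>1$, the claim is trivial because the error is bounded. Otherwise, since $Q\ge2/n$, there is $\varepsilon_0\in\mathcal G\cap[Q,2Q]$.

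Let $\varepsilon\ge\varepsilon_0$. Condition (13) reads $\bar\tau\le\varepsilon$, which holds. We check that $\max(\lambda_0,\varepsilon)$ is a witness. This is immediate if $\varepsilon\le\lambda_0$. If $\varepsilon>\lambda_0$, the definition of $f_\varepsilon$ gives

$$\mathcal B(\varepsilon)\le\mathcal B(\lambda_0)+4\kappa^2\varepsilon ,$$

while $\|f_\varepsilon\|_H\le\|f_{\lambda_0}\|_H$ and $\zeta(\varepsilon)\le\zeta(\lambda_0)$. So (14) holds, and Proposition C.1 applies. ∎

### C.3. Proof of Theorem 4.5

We may assume $\ell^3n^{-a}\le1$. Since $a\le1$, there is $\varepsilon_0\in\mathcal G\cap[\ell^3n^{-a},2\ell^3n^{-a}]$. Every level $\varepsilon\ge\varepsilon_0$ has the form $\ell^3n^{-s}$ with $s\in[0,a]$.

By (8), and since $s\le1$, we have $s\,(1+1/(2\underline r(s)))\le2\min(\gamma,1)$. Therefore

$$\varepsilon\,\underline\lambda(\varepsilon)\ge\ell^3n^{-2\min(\gamma,1)} .$$

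As $\bar\tau\le C\ell n^{-\min(\gamma,1)}$, condition (13) holds.

As witness, take $\lambda\in\mathcal G\cap[\varepsilon^{1/(2r)},2\varepsilon^{1/(2r)}]$. Then $\lambda\ge\underline\lambda(\varepsilon)$, because $\underline r(s)\le r$. Also $\lambda\ge n^{-a/(2r)}$.

Apply Lemma B.5 to the at most ℓ witnesses, and Lemma B.4 together with the monotonicity of ζ. Outside an event of probability $C/\ell+P(\mathcal E^c)$, all witnesses satisfy

$$\|f_\lambda\|_H\le2\kappa,\qquad\mathcal B(\lambda)\le C\varepsilon,\qquad\zeta(\lambda)^2\le\ell\varepsilon/2 .$$

So all levels $\varepsilon\ge\varepsilon_0$ are good, and Proposition C.1 applies. ∎

## D. Lower Bounds and Proofs of the Main Results

### D.1. A Family of Designs

Let $q$ be even and $q\lambda\le1/4$. Define Δ by $1-e^{-\Delta^2}=q\lambda$, so that $q\lambda\le\Delta^2\le2q\lambda$. Let $\rho_X$ be uniform on the $q$ vertices of a regular simplex with edge length Δ in the unit ball of $\mathbb R^{q-1}$.

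For the Gaussian kernel, $L$ acts as multiplication by λ on functions of mean zero. Any such function with norm at most $\lambda^r$ therefore satisfies Assumption 2.2. Moreover,

$$\mathcal N(u)\le1+(q-1)(\lambda/u)^\alpha ,$$

so Assumption 2.1 holds when $q-1\le\lambda^{-\alpha}$. For $q=2$ it holds for every α, and the design exists in every dimension.

Group the vertices into $p=q/2$ pairs, and label the two points of each pair by $\chi(x)=\pm1$.

### D.2. Necessity of Condition 2

We may assume $\gamma'<\infty$. Take $q=2$, $\lambda=n^{-2\gamma'/(2r+1)}$ and $\eta=c\lambda^r$, with $c>0$ small. Let $P_\pm$ be the law of one observation with $Y\in\{-1,1\}$ and $E[Y\mid X]=\pm\eta\chi(X)$. The i.i.d. process with law $P_+$ belongs to $\mathcal P_\theta$.

Define a second process $Q$. Cut time into blocks of length $2n$, with a uniformly random phase, and give each block an independent uniform sign. Given the signs, draw the observations independently from $P_+$ or $P_-$, according to the sign of their block.

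This process is stationary, with marginal $P_0=(P_++P_-)/2$ and regression function zero. The conditional law of any future observation is a mixture of $P_+$ and $P_-$. Each of these is obtained from $P_0$ by moving mass $\eta/2$ over the distance $\Delta\le2\sqrt\lambda$. Hence

$$\tau(k)\le\eta\sqrt\lambda=cn^{-\gamma'}\quad(k<2n),\qquad\tau(k)=0\quad(k\ge2n).$$

So $Q\in\mathcal P_{\theta'}$ for small $c$.

With probability at least $1/4$, the first $n$ observations lie in one positive block. Thus $Q(A)\ge P_+^{\otimes n}(A)/4$ for every event $A$ determined by the sample and by independent randomization.

Take $A=\{\|\widehat f_n\|_\rho\ge\eta/2\}$. Either $P_+^{\otimes n}(A^c)\ge1/2$ or $Q(A)\ge1/8$. So, under one of the two processes, with probability at least $1/8$,

$$\|\widehat f_n-f_\rho\|_\rho^2\ge\eta^2/4=c^2n^{-b(r,\gamma')}/4 .$$

This holds for every large $n$, which proves condition 2. ∎

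For Example 5.2, use uniform covariates and $E[Y\mid X=x]=\pm\eta\cos(2\pi jx)$, with $j=\lceil n^{2/11}\rceil$ and $\eta=cj^{-7/4}$. These targets satisfy Assumption 2.2 with $r=1/2$. Integration by parts gives $|P_\pm F-P_0F|\le C\eta/j\le Cc\,n^{-1/2}$ for 1-Lipschitz $F$. The same argument yields an error of order $\eta^2\asymp n^{-7/11}$.

### D.3. Necessity of Condition 1

Section D.2 with $\theta'=\theta$ gives $a(\theta)\le b(r,\gamma)$. It remains to treat the first term in (6). Put

$$\beta=\alpha+\frac{1-\alpha}{2\gamma},\qquad\lambda=n^{-1/(2r+\beta)},\qquad p=\lceil\lambda^{-\alpha}/16\rceil,\qquad\eta=c\lambda^r .$$

The conditions of Section D.1 hold. Let $k_0=\lceil(c_1/\Delta)^{1/\gamma}\rceil$, so that $pk_0\ge c'\lambda^{-\beta}$.

For $v\in\{-1,1\}^p$, define a process as follows. Cut time into blocks of length $k_0$, with a uniformly random phase. Independently for each block, draw a uniform pair index $J$ and a sign $W$ with $E[W\mid J]=\eta v_J$. At every time $t$, draw a fresh uniform sign $Y_t$. Let $X_t$ be the point of the current pair $J$ with $\chi(X_t)=Y_tW$.

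The covariate is uniform on the vertices, and the regression function on pair $j$ is $\eta v_j\chi$. A future response is uniform given the past, and any two covariate values are within distance Δ. Hence $\tau(k)\le\Delta$ for $k<k_0$, and $\tau(k)=0$ otherwise. So the process lies in $\mathcal P_\theta$.

The sample is a randomized function of $n_0=\lceil n/k_0\rceil+1$ independent copies of $(J,W)$. If $v$ and $v'$ differ in one coordinate, the Kullback–Leibler divergence between the two sample laws is at most

$$4n_0\eta^2/p\le Cc^2 .$$

For small $c$, their total variation distance is at most $1/2$.

Estimate $v_j$ by the sign of the difference of $\widehat f_n$ across pair $j$. Under a uniform prior on $v$, each sign is wrong with probability at least $1/4$. Hence, for some $v$, at least $p/8$ signs are wrong with probability at least $1/8$. Each wrong sign contributes at least $\eta^2/p$ to the squared error. Since $\eta^2=c^2n^{-2r/(2r+\beta)}$, condition 1 follows. ∎

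### D.4. Proof of Theorem 4.1

Necessity was just proved. Suppose that conditions 1 and 2 hold, and define

$$\underline r(s)=\inf\{r:\ (r,\alpha,\gamma)\in\Theta,\ a(r,\alpha,\gamma)\ge s\},$$

with value 1 if the set is empty. This function is nondecreasing.

Fix $\theta=(r,\alpha,\gamma)\in\Theta$ and $s\le a(\theta)$. Clearly $\underline r(s)\le r$. For every $\theta'\in\Theta$ with $a(\theta')\ge s$, condition 2 gives $s\le b(r',\gamma)$. Taking the infimum gives $s\le b(\underline r(s),\gamma)$. So (8) holds with $a=a(\theta)$, and Theorem 4.5 proves attainability.

Now fix $d$. The lower bounds with $\alpha=0$ use $q=2$, so they still apply. For the upper bound, write $K(x,x')=e^{-\|x\|^2}e^{-\|x'\|^2}e^{2x^\top x'}$ and truncate the last factor at degree $k$. The truncated kernel has rank at most $(k+1)^d$, and the remainder is positive semidefinite. Thus, for every marginal,

$$\mathcal N(\lambda)\le(k+1)^d+\lambda^{-1}\sum_{j>k}2^j/j!\,.$$

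Taking $k$ of order $\log(e/\lambda)$ shows that Assumption 2.1 holds for every $\alpha>0$, with a constant depending on α and $d$. Given $a'<a(\theta)$, choose $a''\in(a',a(\theta))$ and α so small that $a''\le a^*(r,\alpha,\gamma)$. Apply Theorem 4.5 with exponent $a''$. ∎

### D.5. Proofs of the Corollaries

**Corollary 4.2.** The exponent $a^*$ is nondecreasing in $r$ and γ, and nonincreasing in α. So condition 2 holds for $a^*$ exactly when

$$\min\Big\{\frac{2r}{2r+\alpha_0},\ a^*(1,\alpha_0,\gamma)\Big\}\le b(r,\gamma)\qquad\text{for all }r\in[1/2,1],\ \gamma\ge\gamma_0 .$$

The first term is at most $b(r,\gamma)$ exactly when $\gamma\ge(2r+1)/(4r+2\alpha_0)$, a bound that is nonincreasing in $r$. The second term does not depend on $r$, while $b$ increases with $r$. It therefore suffices to check $r=1/2$, where $b=\gamma$.

There the first alternative reads $\gamma\ge1/(1+\alpha_0)$. The second reads $a^*(1,\alpha_0,\gamma)\le\gamma$, which by (6) is equivalent to $\gamma\ge(3+\alpha_0)/(4+2\alpha_0)$. ∎

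**Corollary 4.3.** Such an estimator has exponent 1 on the class $(1/2,0,\infty)$. For $\gamma<1$, condition 2 then forces $a(\theta)\le b(1/2,\gamma)=\gamma$. For $\gamma\ge1$, we have $a^*\le1\le\gamma$. Together with condition 1, this gives $a(\theta)\le\min\{a^*(\theta),\gamma\}$. Theorem 4.5 with the default policy gives the converse. ∎

## E. Proof of Theorem 4.6

### E.1. The Ceiling for Every Scheme

The case $\gamma=\infty$ follows from Theorem 4.1, so let $\gamma<\infty$. Use the process of Section D.3 with $p=1$, but now take

$$\lambda=An^{-2\gamma/(2\gamma+1)},\qquad\eta=\sqrt\lambda,$$

where $A$ is a large constant. Let $Q_0$ and $Q_\eta$ be its laws when $EW=0$ and $EW=\eta$. Then $Q_0$ belongs to $\mathcal P_\theta$ and has target zero. Also $n\eta^2/k_0\asymp A^{1+1/(2\gamma)}$.

Fix a small $\delta>0$ and condition on the splits. For an index set $I$, let $\bar Y_I$, $\bar\chi_I$ and $\bar W_I$ be the averages of $Y_t$, $\chi(X_t)$ and $Y_t\chi(X_t)$. Let $\mathcal D$ be the event that

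$$|\bar Y_I|,\ |\bar\chi_I|,\ |\bar W_I-\eta|\le\delta\eta$$

for all training sets, all validation sets and the full sample.

Under $Q_\eta$, each of these averages has variance at most $k_0/|I|$. Hence $Q_\eta(\mathcal D)\ge1/2$ for large $A$. The second moment of the likelihood ratio under $Q_0$ is at most $(1+\eta^2)^{n_0}\le C_A$. Cauchy–Schwarz then gives $Q_0(\mathcal D)\ge1/(4C_A)$.

On the two design points, write a function as $z_0+z_1\chi$ with $z\in\mathbb R^2$, so that its ρ-norm is $|z|$. Let $z^*=(0,\eta)$. Its empirical loss on $I$ is

$$1-2z^\top b_I+z^\top\Sigma_Iz,\qquad b_I=(\bar Y_I,\bar W_I),\qquad\Sigma_I=\begin{pmatrix}1&\bar\chi_I\\ \bar\chi_I&1\end{pmatrix}.$$

The fit $z_{u,I}$ with parameter $u\in\mathcal G$ minimizes this loss plus a convex penalty $\Omega_u\ge0$ with $\Omega_u(0)=0$. Any norm constraint is included in $\Omega_u$. Let $z_u$ minimize $|z-z^*|^2+\Omega_u(z)$.

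On $\mathcal D$, comparison with $z=0$ gives $|z_{u,I}|,|z_u|\le C\eta$. Adding the two first-order optimality inequalities gives

$$|z_{u,I}-z_u|\le|b_I-z^*|+|\bar\chi_I|\,|z_{u,I}|\le C\delta\eta .$$

So, uniformly in $u$, the cross-validation score equals

$$1-\eta^2+|z_u-z^*|^2+O(\delta\eta^2).$$

The function $\eta\chi$ satisfies Assumption 2.2 with $r=1/2$. By Lemma B.5, with probability tending to one over the features, the smallest $u\in\mathcal G$ has $|z_u-z^*|^2\le C/n=o(\eta^2)$.

The selected parameter therefore satisfies $|z_u-z^*|^2\le C\delta\eta^2$. For small δ, the returned fit has norm at least $\eta/2$. Under $Q_0$, its squared error is thus at least $An^{-2\gamma/(2\gamma+1)}/4$, with probability bounded away from zero. ∎

### E.2. The Rate of Hold-Out

Let $\gamma\ge1/2$. By Lemmas A.1, B.4 and B.5, with probability tending to one some candidate satisfies $\|g-f_\rho\|_\rho^2\le C\ell^4n^{-a^*}$. Condition on $\mathcal F_m$ and on features in $\mathcal E$, and let $g$ be the candidate closest to $f_\rho$.

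For another candidate $g'$, put

$$F=(g'-g)(2y-g-g'),\qquad x=\|g'-g\|_\rho^2+\bar\tau .$$

Then $x\le C$, both $F$ and $F^2$ are $C$-Lipschitz, and $PF^2\le Cx$.

Apply Lemma B.3 to $\xi_t=F(Z_{m+t})-E[F(Z_{m+t})\mid\mathcal F_m]$, $t\le m$. By (10), $v_0\le Cx$ and $v_k\le C\min(x,k^{-2\gamma})$ for $k\ge1$. Hence $(k+1)v_k\le Cx^{1-1/(2\gamma)}$. Also by (10), the average of the conditional means differs from $PF$ by at most $C\bar\tau$.

Chebyshev's inequality and a union bound give, with probability at least $1-C/\ell$ and for all candidates $g'$,

$$\Big|\frac1m\sum_{t=1}^mF(Z_{m+t})-PF\Big|\le\ell^2n^{-1/2}x^{1/2-1/(4\gamma)}+C\bar\tau .$$

For the hold-out winner $g'$, the empirical mean of $F$ is nonnegative, while $PF=\|g-f_\rho\|_\rho^2-\|g'-f_\rho\|_\rho^2$. Therefore

$$x\le C\big(\|g-f_\rho\|_\rho^2+\bar\tau\big)+C\ell^2n^{-1/2}x^{1/2-1/(4\gamma)} .$$

Solving for $x$ gives

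$$\|g'-f_\rho\|_\rho^2\le C\big\{\ell^4n^{-a^*}+\bar\tau+(\ell^4/n)^{2\gamma/(2\gamma+1)}\big\}.$$

Finally, $\bar\tau\le C\ell n^{-\min(\gamma,1)}$, and $\min(\gamma,1)\ge2\gamma/(2\gamma+1)$ for $\gamma\ge1/2$. So hold-out attains the stated exponent. Section E.1 and Theorem 4.1 show that it attains no larger one. ∎

## F. Auxiliary Lemmas

**Lemma F.1** (Operator Bernstein inequality; Tropp, 2015, Chapter 7; Minsker, 2017). *Let $u_1,\dots,u_M$ be i.i.d. in a separable Hilbert space, with $\|u_i\|^2\le q$ for some $q\ge1$ and $\|E\,u_1\otimes u_1\|\le1$. There are absolute constants $C,c>0$ such that, for $0<t\le1$,*

$$P\Big(\Big\|\frac1M\sum_{i=1}^Mu_i\otimes u_i-E\,u_1\otimes u_1\Big\|>t\Big)\le Cq\,e^{-cMt^2/q}.$$

**Lemma F.2** (Interpolation; see Rudi & Rosasco, 2017). *If $T$ is a bounded operator, $A$ is a bounded positive operator and $0\le s\le1$, then*

$$\|TA^s\|\le\|T\|^{1-s}\|TA\|^s .$$
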